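\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\vol}{vol}

\title{Tight Regret Bounds for Lazy Online Convex Optimization\\ and Their Extension to Arbitrary Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lazy online convex optimization asks for small regret over $T$ rounds from a
learner that changes its decision at most $S$ times in expectation. Its optimal
rate against an oblivious adversary has remained open. For Lipschitz losses on a
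$d$-dimensional Euclidean ball, the best published upper bound charges
$\sqrt d\,(T/S)\log T$ for the switching budget, whereas the best lower bound
charges only $T/S$.

This paper closes the gap from both sides. For all $d$, $T$, and $S\le T$, the
minimax regret is $\Theta\bigl(\sqrt T+(T/S)\sqrt{\min\{d,S\}}\bigr)$, with
absolute constants. We then treat every convex domain and every norm. For
$S\ge d$, the minimax regret equals the unrestricted minimax regret plus
$\beta T/S$, up to factors polylogarithmic in $d$ alone, where $\beta$ is the
vector balancing constant of discrepancy theory. The upper bounds come from
following the regularized leader in a space of random decisions, with a penalty
on conditional variances. The resulting learner pays for the Gaussian width of
the domain in place of $\sqrt d$, which on the $\ell_1$ ball improves the known
dependence on the dimension exponentially.
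\end{abstract}

\noindent\textbf{Keywords:} online convex optimization $\cdot$ switching budget
$\cdot$ minimax regret $\cdot$ Gaussian width $\cdot$ vector balancing

\section{Introduction}\label{sec:introduction}

Online convex optimization (OCO) models learning as a repeated game. In each
round a learner selects a point of a convex set, observes a convex loss, and pays
the value of that loss at the selected point. Its regret is the excess of its
total loss over that of the best fixed point. Gradient descent attains regret of
order $\sqrt T$ in $T$ rounds, whatever the dimension \citep{zinkevich2003}, and
mirror descent is nearly optimal in general geometries \citep{srebro2011}.

Both methods may alter the decision in every round. This is unsuitable when a new
model must be validated, or a new portfolio bought, at a price that does not
shrink with the size of the change. \emph{Lazy OCO} therefore allows only $S$
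changes in expectation. The basic question is \emph{how much additional regret
such a budget makes unavoidable}.

For finitely many experts, the answer is well understood. \citet{kalai2005} and
\citet{geulen2010} couple consecutive randomized decisions so that they usually
coincide, and the resulting term $(T/S)\log n$ for $n$ experts is essentially
optimal \citep{altschuler2018}. The convex problem is also understood when the
adversary can react to the learner's decisions. The rate is then $T/\sqrt S$
\citep{chen2020}.

The convex problem with an oblivious adversary has proved harder.
\citet{anava2015} obtained regret $\tilde O(\sqrt{dT}+dT/S)$ in dimension $d$.
For smooth losses, \citet{sherman2021} and \citet{agarwal2023} removed the
dimension from the first term. \citet{agarwal2024} then dropped smoothness and
reached $O(\sqrt T+\sqrt d\,(T/S)\log T)$. Lazy algorithms have since been used
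to design private learners \citep{asi2024} and extended to moving comparators
\citep{mhaisen2026}.

The lower bound, however, has remained at $\Omega(\sqrt T+T/S)$
\citep{sherman2021}, and \citet{asi2024} note that the optimal rate is unknown.
These bounds leave open whether laziness must cost a power of the dimension. They
also give no indication of how its cost depends on the shape of the domain or on
the norm in which the losses are Lipschitz.

This paper resolves both questions. In the Euclidean setting, we prove that the
minimax regret is
\[
 \Theta\Bigl(\sqrt T+\frac TS\sqrt{\min\{d,S\}}\Bigr).
\]
For an arbitrary domain and norm, and any budget $S\ge d$, we show that the
coefficient of $T/S$ is the vector balancing constant of the problem, up to
factors polylogarithmic in $d$. Discrepancy is known to play a comparable role in
private query release \citep{nikolov2013}.

Section~\ref{sec:model} defines the game and develops the regularization tools.
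Section~\ref{sec:results} proves the lower and upper bounds and combines them in
Theorems~\ref{thm:euclid} and~\ref{thm:general}.
Section~\ref{sec:applications} evaluates the bounds for standard geometries, and
Section~\ref{sec:conclusion} describes what remains open.

\section{Lazy optimization model}\label{sec:model}

This section introduces the game and the geometric parameters that govern it. It
then constructs a random decision that can be generated from a seed whose law
barely changes when one loss is added. Throughout, $c$ and $C$ denote positive
absolute constants, and $\asymp$ denotes equality up to such constants.

\subsection{Decision model and geometric parameters}

Let $W\subset\R^d$ be compact and convex, with nonempty interior. Let
$\|\cdot\|$ be a norm on $\R^d$, and let $Q$ be the unit ball of its dual. The
Euclidean norm is written $|\cdot|$. A \emph{loss} is a convex function on $W$
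that is $1$-Lipschitz with respect to $\|\cdot\|$. A different Lipschitz constant
simply rescales the regret.

The adversary fixes losses $f_1,\ldots,f_T$ in advance. In round $t$, a
randomized learner chooses $x_t\in W$ and then observes $f_t$. Its regret and
number of switches are
\[
 \Reg=\sum_{t=1}^Tf_t(x_t)-\min_{x\in W}\sum_{t=1}^Tf_t(x),
 \qquad
 N=\sum_{t=2}^T\mathbf 1\{x_t\ne x_{t-1}\}.
\]
For an integer $1\le S\le T$, the learner is \emph{$S$-lazy} if $\E N\le S$ on
every loss sequence. Let $R(T,S)$ be the infimum, over $S$-lazy learners, of the
worst-case expected regret. The unrestricted minimax regret is $R(T)=R(T,T)$.
Running an unrestricted learner on the sums of the losses over blocks of
$\lceil T/S\rceil$ rounds gives the familiar bounds
\begin{equation}
 R(T)\le R(T,S)\le\lceil T/S\rceil\,R(S).
 \label{eq:blocking}
\end{equation}

Write $h(\theta)=\max_{x\in W}\ip\theta x$. Let $D$ be the Euclidean diameter of
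$W$, and let $w=\E h(\xi)$, with $\xi\sim\mathcal N(0,I_d)$, be its Gaussian
width. Comparing $W$ with a segment and with a ball shows that
$D/\sqrt{2\pi}\le w\le D\sqrt d$. Hence the integer
$L=\lceil\log_2(2dD^2/w^2)\rceil$ satisfies
\begin{equation}
 1\le L\le\log_2(8\pi d),\qquad wL\le3D\sqrt d.
 \label{eq:L}
\end{equation}
The last inequality follows from $2z\log_2(2/z)\le3$ at $z=w/(D\sqrt d)$.

Finally, the \emph{vector balancing constant} of the problem is
\begin{equation}
 \beta=\sup_{n\ge1}\ \sup_{v_1,\ldots,v_n\in Q}\
 \min_{\varepsilon\in\{\pm1\}^n}\ \max_{x,y\in W}
 \Bigl\langle\sum_{i=1}^n\varepsilon_iv_i,\,x-y\Bigr\rangle.
 \label{eq:beta}
\end{equation}
Thus any list of linear losses can be split into two groups whose totals differ
by a function of oscillation at most $\beta$ on $W$.

\subsection{Regularization and probabilistic foundations}

We repeatedly use the following standard fact.

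\begin{lemma}[Stability of minimizers]\label{lem:stability}
Let $A$ be lower semicontinuous and $\lambda$-strongly convex on a nonempty
closed convex subset of a Hilbert space. Let $b$ be convex and $G$-Lipschitz on
that set. Then $A$ and $A+b$ have unique minimizers, and their distance is at
most $G/\lambda$.
\end{lemma}

\begin{proof}
Strong convexity and lower semicontinuity give unique minimizers $x$ and $y$. Let
$r$ be their distance. Adding $A(y)\ge A(x)+\lambda r^2/2$ to
$(A+b)(x)\ge(A+b)(y)+\lambda r^2/2$ yields $\lambda r^2\le b(x)-b(y)\le Gr$.
\end{proof}

To compete with $R(T)$ in every geometry, we need a regularizer that attains it.
The next lemma is a finite-horizon form of the universality argument of
\citet{srebro2011}; see also \citet{gatmiry2025}.

\begin{lemma}[Universal regularizer]\label{lem:regularizer}
There is a convex, lower semicontinuous function $\phi:W\to[-R(T),0]$ such that,
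for all $x,y\in W$,
\begin{equation}
 \frac{\phi(x)+\phi(y)}2-\phi\Bigl(\frac{x+y}2\Bigr)
 \ge\frac{\|x-y\|}2-\frac{R(T)}T.
 \label{eq:midpoint}
\end{equation}
\end{lemma}

\begin{proof}
Put $\rho=R(T)/T$. Consider a finite full binary tree whose internal nodes are
labeled by vectors of $Q$. Descend from the root according to independent uniform
signs $\varepsilon_1,\varepsilon_2,\ldots$. Let $v_1,\ldots,v_\tau$ be the labels
met before reaching a leaf, and let $Z=\sum_{i\le\tau}\varepsilon_iv_i$. Define
\[
 U(\theta)=\sup_{\text{trees}}\E\bigl[h(\theta+Z)-\rho\tau\bigr].
\]

Fix a tree and a learner with worst-case expected regret at most $R(T)+\eta$.
Give it the losses $-\varepsilon_i\ip{v_i}{\cdot}$, restarting it every $T$
rounds and padding the last run with zero losses. Its total loss has mean zero,
and the best fixed point has loss $-h(Z)$. Hence
$\E h(Z)\le(1+\E\tau/T)(R(T)+\eta)$. Letting $\eta\downarrow0$ proves
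$U(0)\le R(T)$. The one-leaf tree gives $U\ge h$, and subadditivity of $h$ gives
$U\le h+U(0)<\infty$. Joining two trees under a root labeled $v\in Q$ gives
\[
 \tfrac12U(\theta+v)+\tfrac12U(\theta-v)\le U(\theta)+\rho.
\]

Now let $\phi(x)=\sup_\theta\{\ip\theta x-U(\theta)\}$. This function is convex
and lower semicontinuous, and $-U(0)\le\phi\le0$ on $W$. Using $\theta+v$ for $x$
and $\theta-v$ for $y$, we obtain
\[
 \frac{\phi(x)+\phi(y)}2\ge
 \Bigl\langle\theta,\frac{x+y}2\Bigr\rangle-U(\theta)-\rho+\frac{\ip v{x-y}}2.
\]
Taking the supremum over $\theta$ and $v\in Q$ proves \eqref{eq:midpoint}.
\end{proof}

Regularization makes consecutive decisions close, but laziness requires them to
be equal. We obtain equality by optimizing over random decisions. For the rest of
this section, assume that $\|\cdot\|\le|\cdot|$.

Fix an integer $J\ge1$, scales $s_1,\ldots,s_J>0$, and $\lambda_0>0$, and put
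$\lambda_j=2^j\lambda_0$. Let $\xi_1,\ldots,\xi_J$ be independent standard
Gaussian vectors in $\R^d$. Write $\E_j$ for conditional expectation given
$\xi_1,\ldots,\xi_j$, so that $\E_0=\E$. Let $\mathcal K$ be the closed convex
subset of $L^2$ formed by the $W$-valued functions of $\xi_1,\ldots,\xi_J$. On
$\mathcal K$, define the regularizer
\begin{equation}
 \Omega(X)=\frac{\lambda_0}2\E|X|^2
 +\sum_{j=1}^J\Bigl(\frac{\lambda_{j-1}}2\E|X-\E_{j-1}X|^2
 -s_j\E\ip{\xi_j}X\Bigr).
 \label{eq:omega}
\end{equation}
For a bounded, convex, lower semicontinuous $F:W\to\R$, let $X^F$ minimize
$\E F(X)+\Omega(X)$ over $\mathcal K$. This objective is strongly convex, and it
is lower semicontinuous by Fatou's lemma, so $X^F$ exists and is unique.
Associate with it the process
\begin{equation}
 \theta_0=0,\qquad
 \theta_j=\theta_{j-1}+\lambda_{j-1}\E_{j-1}X^F+s_j\xi_j
 \quad(1\le j\le J).
 \label{eq:walk}
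\end{equation}
We call $\theta_J$ the \emph{seed} and denote its law by $P^F$.

\begin{proposition}[Gaussian walk representation]\label{prop:walk}
There are continuous maps $M_j^F:\R^d\to W$, for $0\le j\le J$, with the
following properties.
\begin{enumerate}
\item[(a)] $\E_jX^F=M_j^F(\theta_j)$ almost surely. In particular,
$X^F=M_J^F(\theta_J)$.
\item[(b)] For every loss $f$ and every $\theta\in\R^d$,
$|M_j^{F+f}(\theta)-M_j^F(\theta)|\le1/\lambda_j$.
\item[(c)] For every loss $f$, the total variation distance between $P^F$ and
$P^{F+f}$ is at most $\frac12\bigl(\sum_{j=1}^Js_j^{-2}\bigr)^{1/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\theta\in\R^d$ and a random vector $Y$, put
\[
 q_j(\theta,Y)=\frac{\lambda_j}2|Y|^2
 +\sum_{i=j}^{J-1}\frac{\lambda_i}2|Y-\E_iY|^2
 -\Bigl\langle\theta+\sum_{i>j}s_i\xi_i,\,Y\Bigr\rangle.
\]
Let $Y_{j,\theta}$ minimize $\E[F(Y)+q_j(\theta,Y)]$ over the $W$-valued
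functions of $\xi_{j+1},\ldots,\xi_J$ alone. For $j=J$ these functions are
constants. Define $M_j^F(\theta)=\E Y_{j,\theta}$. The objective is
$\lambda_j$-strongly convex in $L^2$. By Lemma~\ref{lem:stability}, the map
$\theta\mapsto Y_{j,\theta}$ is therefore Lipschitz into $L^2$. Since
$Y\mapsto\E f(Y)$ is convex and $1$-Lipschitz in $L^2$, the same lemma proves (b).

For (a), write $X=X^F$ and regard the random vectors $\theta_j$ of
\eqref{eq:walk} as fixed. Consider the convex quadratic functionals
$\Omega_j(Y)=\E q_j(\theta_j,Y)$ on the full space $L^2$, and note that
$\Omega_0=\Omega$. Each $\E_i$ is an orthogonal projection, and
$\lambda_j+\sum_{i=j}^{J-1}\lambda_i=\lambda_J$. Hence
\[
 \nabla\Omega_j(X)
 =\lambda_jX+\sum_{i=j}^{J-1}\lambda_i(X-\E_iX)-\theta_j-\sum_{i>j}s_i\xi_i
 =\lambda_JX-\theta_J,
\]
which does not depend on $j$. Now $X$ minimizes $\E F(\cdot)+\Omega_j$ over
$\mathcal K$ if and only if
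\[
 \E F(Y)-\E F(X)+\E\ip{\nabla\Omega_j(X)}{Y-X}\ge0
 \qquad\text{for all }Y\in\mathcal K.
\]
This condition holds for $j=0$, and therefore for every $j$.

Conditionally on $\xi_1,\ldots,\xi_j$, the vector $\theta_j$ is constant. By
Fubini's theorem, $\E F(Y)+\Omega_j(Y)$ is thus the average of the objective
defining $Y_{j,\theta_j}$, evaluated at the section
$Y(\xi_1,\ldots,\xi_j,\cdot)$. The sections $Y_{j,\theta_j}$ form an element of
$\mathcal K$, by continuity in $\theta$, and they minimize every term of this
average. By uniqueness, that element is $X$. Integrating over
$\xi_{j+1},\ldots,\xi_J$ proves (a).

By (a), the process \eqref{eq:walk} is a Markov chain with transitions
\[
 \theta_j\mid\theta_{j-1}\ \sim\
 \mathcal N\bigl(\theta_{j-1}+\lambda_{j-1}M_{j-1}^F(\theta_{j-1}),\,s_j^2I_d\bigr).
\]
By (b), replacing $F$ with $F+f$ moves each transition mean by at most $1$. The
chain rule bounds the Kullback--Leibler divergence between the two path laws by
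$\sum_j1/(2s_j^2)$. Pinsker's inequality gives (c).
\end{proof}

Gaussian perturbations followed by geometrically stronger regularization also
appear in the localization method of \citet{feldman2020} for private
optimization. What the present construction adds is that the outcome of the
whole walk exactly minimizes a single regularized objective. This property is
what permits a regret analysis.

\section{Analytical regret bounds}\label{sec:results}

We first bound $R(T,S)$ from below through the volumes of linear images of $W$,
and from above through the Gaussian width. The two bounds are then matched,
within constants for the Euclidean ball and within logarithms of the dimension in
general.

\subsection{A lower bound from shattered cubes}

For $v_1,\ldots,v_k\in Q$, let
\[
 V(v_1,\ldots,v_k)=\{(\ip{v_1}x,\ldots,\ip{v_k}x):x\in W\}\subset\R^k.
\]
We say that $(k,a)$ is \emph{shattered} if some such set contains a translate of
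$[-a,a]^k$. Known lower bounds hold a random sign fixed over an epoch
\citep{geulen2010,altschuler2018,sherman2021}. We apply that idea to each
coordinate of a shattered cube, with absolute losses that limit what one switch
can gain even when $W$ is much wider than the cube.

\begin{lemma}[Epoch inequality]\label{lem:epoch}
Let $(k,a)$ be shattered, and let $m$ and $B$ be positive integers with
$kmB\le T$. There is a distribution over loss sequences under which every learner
satisfies
\begin{equation}
 \E\Reg\ge aBk\sqrt{m/2}-2a(B-1)\,\E N.
 \label{eq:epoch}
\end{equation}
\end{lemma}

\begin{proof}
Let $(c_1,\ldots,c_k)$ be the center of the cube, and put
$z_i(x)=\ip{v_i}x-c_i$. Use $km$ epochs of $B$ rounds, indexed by $i\le k$ and
$l\le m$. Throughout epoch $(i,l)$, the loss is $|z_i(x)-\varepsilon_{il}a|$,
where the $\varepsilon_{il}$ are independent uniform signs. Any remaining rounds
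have zero loss.

Let $x$ be the learner's first decision in epoch $(i,l)$, and put
$\ell=\min\{|z_i(x)-\varepsilon_{il}a|,\,2a\}$. The sign is independent of $x$,
and the values of $\ell$ for the two signs sum to at least $2a$. Hence
$\E\ell\ge a$. The learner loses at least $B\ell$ in the epoch if it keeps $x$,
and at least $\ell\ge B\ell-2a(B-1)$ otherwise. Its expected total loss is
therefore at least $aBkm-2a(B-1)\E N$.

Some point of $W$ has $z_i=a\operatorname{sign}(\sum_l\varepsilon_{il})$ for
every $i$, with ties broken arbitrarily. Its total loss is
$aBkm-aB\sum_i|\sum_l\varepsilon_{il}|$. Khintchine's inequality
$\E|\sum_{l\le m}\varepsilon_{il}|\ge\sqrt{m/2}$ \citep{szarek1976} completes
the proof.
\end{proof}

Shattered cubes can be found from volume. Define
\begin{equation}
 u_S=\max\bigl\{k\,\vol_k\bigl(V(v_1,\ldots,v_k)\bigr)^{1/k}:\
 1\le k\le\min\{d,S\},\ v_1,\ldots,v_k\in Q\bigr\}.
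 \label{eq:u}
\end{equation}
The maximum exists by compactness and is positive. The extraction of a cube below
is an argument of Sauer--Shelah type, in the spirit of \citet{rudelson2006}.

\begin{theorem}[Lower bound]\label{thm:lower}
If $(k,a)$ is shattered and $k\le S$, then
\begin{equation}
 R(T,S)\ge\frac{ka}{38}\cdot\frac TS.
 \label{eq:lower-cube}
\end{equation}
Consequently,
\begin{equation}
 R(T,S)\ge\frac{u_S}{1368}\cdot\frac TS.
 \label{eq:lower-volume}
\end{equation}
\end{theorem}

\begin{proof}
Let $m=\lceil18S^2/k^2\rceil\le19S^2/k^2$. If $km\le T$, take
$B=\lfloor T/(km)\rfloor\ge kT/(38S^2)$. For an $S$-lazy learner,
\eqref{eq:epoch} gives $\E\Reg\ge aB(3S-2S)\ge kaT/(38S)$. If $km>T$, then
$kT<19S^2$. Applying Lemma~\ref{lem:epoch} with $B=1$ and with
$\lfloor T/k\rfloor\ge T/(2k)$ in place of $m$ gives
$\E\Reg\ge a\sqrt{kT}/2\ge kaT/(2\sqrt{19}\,S)$. This proves
\eqref{eq:lower-cube}.

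Next, let $k$ and $V$ attain the maximum $u=u_S$ in \eqref{eq:u}, and put
$b=u/(9k)$. Given a compact convex set $K$ and a coordinate $i$, let $K'$ be the
projection that deletes this coordinate, and let $K''=K\cap(K-be_i)$. Every fiber
of $K$ in direction $e_i$ is an interval, and its length $r$ satisfies
$r\le b+(r-b)_+$. Hence
\[
 \vol(K)\le b\vol(K')+\vol(K''),\qquad K''+[0,b]e_i\subset K,
\]
where each volume is taken in the set's own coordinate space and a point of
$\R^0$ has volume $1$. Start from $V$ and apply both operations to the
coordinates $1,\ldots,k$ in turn. This produces sets $V_I\subset\R^I$, indexed by
the set $I$ of coordinates at which the second operation was used. By induction
on the coordinates,
\[
 \vol_k(V)\le\sum_Ib^{k-|I|}\vol_{|I|}(V_I),\qquad V_I+[0,b]^I\subset\pi_IV,
\]
where $\pi_I$ is the coordinate projection.

The set $\pi_IV$ is the image of $W$ for the sublist $(v_i)_{i\in I}$. Maximality
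of $u$ therefore gives $\vol_{|I|}(V_I)\le(u/|I|)^{|I|}$, where the right side is
read as $1$ for empty $I$. Suppose that $V_I$ were empty whenever $|I|>k/2$.
Dividing by $\vol_k(V)=(u/k)^k$ and using $(k/j)^j\le e^{k/e}$, we would obtain
\[
 1\le\sum_{|I|\le k/2}9^{-(k-|I|)}\Bigl(\frac k{|I|}\Bigr)^{|I|}
 \le2^k\,3^{-k}\,e^{k/e}<1.
\]
Thus some $V_I$ with $|I|>k/2$ is nonempty, and $(|I|,b/2)$ is shattered. Since
$|I|\le S$ and $|I|\,b/2>u/36$, \eqref{eq:lower-cube} implies
\eqref{eq:lower-volume}.
\end{proof}

The factor $k$ in \eqref{eq:lower-cube} has a simple source. The comparator
benefits from the fluctuations of all $k$ coordinates at once, whereas a switch
benefits the learner during a single epoch.

\subsection{An upper bound from the Gaussian width}

The learner keeps a seed with law $P^F$, where $F$ is the regularized cumulative
loss. Consecutive seeds are maximally coupled, as decisions are in earlier lazy
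algorithms \citep{kalai2005,geulen2010,sherman2021}. While the seed survives, the
decision it represents moves so slowly that it can be frozen for a whole block of
rounds.

\begin{theorem}[Upper bound]\label{thm:upper}
If $\|\cdot\|\le|\cdot|$, then for all $1\le S\le T$,
\begin{equation}
 R(T,S)\le6R(T)+8wL\,\frac TS.
 \label{eq:upper}
\end{equation}
\end{theorem}

\begin{proof}
Translate $W$ so that it contains the origin. Set
\[
 B=\Bigl\lceil\frac{2T}S\Bigr\rceil,\qquad
 s=2\sqrt L\,\frac TS,\qquad
 s_j=2^{(j-L)_+/4}\,s,\qquad
 \lambda_0=\frac{ws}{D^2},
\]
and choose $J\ge L$ so large that $TB/\lambda_J\le ws$. With $\phi$ from
Lemma~\ref{lem:regularizer}, let $F_t=2\phi+f_1+\cdots+f_t$ and $X_t=X^{F_t}$ for
$0\le t\le T$.

\emph{The learner.} Draw $\vartheta_1\sim P^{F_0}$. After observing $f_t$, draw
$\vartheta_{t+1}$ from its conditional law given $\vartheta_t$ under a maximal
coupling of $P^{F_{t-1}}$ and $P^{F_t}$. Because the losses are fixed in advance,
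$\vartheta_t\sim P^{F_{t-1}}$ for every $t$. Call round $t$ a \emph{refresh} if
$t\equiv1\pmod B$ or $\vartheta_t\ne\vartheta_{t-1}$. At a refresh, play
$x_t=M_J^{F_{t-1}}(\vartheta_t)$. Otherwise, play $x_t=x_{t-1}$.

\emph{Switches.} Since $\sum_{i\ge1}2^{-i/2}<3$, we have
$\sum_js_j^{-2}\le(L+3)/s^2\le4L/s^2$. By Proposition~\ref{prop:walk}(c), the
seed changes with probability at most $\sqrt L/s=S/(2T)$ in each round. There are
at most $(T-1)/B\le S/2$ scheduled refreshes after the first round. Hence
$\E N\le S$.

\emph{Cost of freezing.} If $r\le t$ is the latest refresh, then $t-r<B$ and
$x_t=M_J^{F_{r-1}}(\vartheta_t)$. By Proposition~\ref{prop:walk}(b), this point
is within $B/\lambda_J$ of $M_J^{F_{t-1}}(\vartheta_t)$. By part (a), the latter
has the same law as $X_{t-1}$. Therefore
\begin{equation}
 \sum_{t=1}^T\E f_t(x_t)\le\sum_{t=1}^T\E f_t(X_{t-1})+ws.
 \label{eq:freeze}
\end{equation}

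\emph{Stability.} Let $A_t(X)=\E F_t(X)+\Omega(X)$, and put
$\delta=\E\|X_t-X_{t-1}\|$. Minimality of $X_{t-1}$, inequality
\eqref{eq:midpoint}, and convexity of the remaining terms give
\[
 A_{t-1}(X_{t-1})\le A_{t-1}\Bigl(\frac{X_t+X_{t-1}}2\Bigr)
 \le\frac{A_{t-1}(X_t)+A_{t-1}(X_{t-1})}2-\delta+\frac{2R(T)}T.
\]
Together with $A_t(X_t)\le A_t(X_{t-1})$, this yields
\[
 2\delta-\frac{4R(T)}T\le A_{t-1}(X_t)-A_{t-1}(X_{t-1})
 \le\E f_t(X_{t-1})-\E f_t(X_t)\le\delta.
\]
Thus $\delta\le4R(T)/T$, and
\begin{equation}
 \sum_{t=1}^T\E f_t(X_{t-1})\le\sum_{t=1}^T\E f_t(X_t)+4R(T).
 \label{eq:step}
\end{equation}

\emph{Comparison with a fixed point.} We have
$A_t(X_t)\ge A_{t-1}(X_{t-1})+\E f_t(X_t)$. Sum these inequalities and use
$A_T(X_T)\le A_T(x)$, where $x\in W$ is viewed as a constant element of
$\mathcal K$. Since $-R(T)\le\phi\le0$,
\begin{equation}
 \sum_{t=1}^T\E f_t(X_t)\le\sum_{t=1}^Tf_t(x)+2R(T)+\Omega(x)-\Omega(X_0).
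 \label{eq:leader}
\end{equation}
A constant has no conditional variance and no correlation with the noise. Hence
$\Omega(x)=\lambda_0|x|^2/2\le ws/2$.

It remains to bound $-\Omega(X_0)$. Discard the term $\lambda_0\E|X_0|^2/2$ and
the variance terms with $j\le L$ in \eqref{eq:omega}. The levels $j\le L$ then
contribute at most $\E h(s\sum_{j\le L}\xi_j)=ws\sqrt L$. For $j>L$, independence
gives $\E\ip{\xi_j}{X_0}=\E\ip{\xi_j}{X_0-\E_{j-1}X_0}$. Completing the square
bounds the contribution of level $j$ by $ds_j^2/(2\lambda_{j-1})$, and
\[
 \sum_{j>L}\frac{ds_j^2}{2\lambda_{j-1}}
 \le\frac{ds^2}{2^L\lambda_0}\sum_{i\ge1}2^{-i/2}
 \le\frac{3dD^2s}{2^Lw}\le\frac32\,ws.
\]
Combining these estimates with \eqref{eq:freeze}--\eqref{eq:leader}, we obtain
\[
 \E\Reg\le6R(T)+ws(\sqrt L+3)\le6R(T)+4ws\sqrt L=6R(T)+8wL\,\frac TS.\qedhere
\]
\end{proof}

The Gaussian width is a familiar cost in perturbed-leader methods for linear
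losses \citep{abernethy2014} and in offline private optimization
\citep{talwar2014}. Theorem~\ref{thm:upper} shows that it also controls switching
for nonsmooth convex losses. No logarithm of $T$ or $S$ appears in
\eqref{eq:upper}, because the noise at the levels beyond $L$ is absorbed by the
variance penalties.

\subsection{Dimensional regimes}

In the standard Euclidean setting, the preceding bounds determine the minimax
regret for every dimension, horizon, and budget.

\begin{theorem}[Euclidean minimax regret]\label{thm:euclid}
Let $\|\cdot\|=|\cdot|$, and let $W$ be a Euclidean ball of diameter $D$ in
$\R^d$. For all $d\ge1$ and $1\le S\le T$,
\begin{equation}
 R(T,S)\asymp D\Bigl(\sqrt T+\frac TS\sqrt{\min\{d,S\}}\Bigr).
 \label{eq:euclid}
\end{equation}
The upper bound holds for every domain of diameter $D$.
\end{theorem}

\begin{proof}
Online gradient descent with a tuned constant step gives $R(n)\le D\sqrt n$ for
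every $n$. Theorem~\ref{thm:upper} and \eqref{eq:L} then give
$R(T,S)\le6D\sqrt T+24D\sqrt d\,T/S$, while \eqref{eq:blocking} gives
$R(T,S)\le2D\sqrt S\,T/S$.

Coordinate vectors show that $(k,D/(2\sqrt k))$ is shattered in the ball for
every $k\le d$. With $k=\min\{d,S\}$, \eqref{eq:lower-cube} gives
$R(T,S)\ge D\sqrt k\,T/(76S)$. Lemma~\ref{lem:epoch} with $k=B=1$ and $m=T$ gives
$R(T,S)\ge D\sqrt{T/8}$.
\end{proof}

Regret $O(D\sqrt T)$ therefore requires, and is attained with, a budget of order
$\min\{\sqrt{dT},T\}$. When $d\ge S$, the rate is $DT/\sqrt S$. Randomization then
gains only a constant factor over deterministic blocking, and an oblivious
adversary is as strong as an adaptive one. The same transition occurs when
switches are priced rather than budgeted.

\begin{corollary}[Unit switching costs]\label{cor:cost}
On a Euclidean ball of diameter $1$, with $\|\cdot\|=|\cdot|$, the minimax value
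of $\E[\Reg+N]$ is of order $\min\{d^{1/4}\sqrt T,\ T^{2/3}\}$.
\end{corollary}

\begin{proof}
For the upper bound, apply \eqref{eq:euclid} with
$S=\lceil\min\{d^{1/4}\sqrt T,T^{2/3}\}\rceil$. For the lower bound, apply
Lemma~\ref{lem:epoch} with $k=\min\{d,\lfloor T^{2/3}\rfloor\}$,
$a=1/(2\sqrt k)$, $B=\lfloor\sqrt k\rfloor$, and $m=\lfloor T/(kB)\rfloor$. Then
$1/4\le aB\le1/2$ and $m\ge T/(2k^{3/2})$, so
$\E[\Reg+N]\ge k^{1/4}\sqrt T/8$.
\end{proof}

\begin{remark}
On the cube $W=[-a,a]^d$ with coordinate vectors, the losses of
Lemma~\ref{lem:epoch} are affine. For $S\ge d$, the term $D\sqrt d\,T/S$ is thus
unavoidable in any bound valid for all domains of diameter $D$, even if the
losses are assumed smooth or linear.
\end{remark}

\subsection{Optimal rate under arbitrary norms}

In a general geometry, Theorem~\ref{thm:upper} can be applied in whichever
Euclidean structure is most favorable. To compare the result with
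Theorem~\ref{thm:lower}, we use three published results.

First, let $Q$ and $K$ be origin-symmetric convex bodies in $\R^d$. Let
$\operatorname{vb}(Q,K)$ be the least $t$ such that every finite sequence in $Q$
has a signed sum in $tK$, and let $\|\cdot\|_K$ be the norm with unit ball $K$.
\citet{dadush2018} prove that
\begin{align}
 \operatorname{vb}(Q,K)&\le C\log(2d)\,
 \sup\ \vol_k\Bigl\{z\in\R^k:\sum_{i=1}^kz_iv_i\in K\Bigr\}^{-1/k},
 \label{eq:dntt-volume}\\
 \inf_A\bigl(\E\|A\xi\|_K^2\bigr)^{1/2}
 &\le C\log^{5/2}(2d)\,\operatorname{vb}(Q,K).
 \label{eq:dntt-gauss}
\end{align}
The supremum is over $k\le d$ and linearly independent $v_1,\ldots,v_k\in Q$. The
infimum is over invertible matrices $A$ with $Q\subset AB_2^d$, where $B_2^d$ is
the Euclidean unit ball.

Second, every origin-symmetric convex body $K\subset\R^k$ and its polar $K^\circ$
satisfy $(\vol_k(K)\vol_k(K^\circ))^{1/k}\ge c/k$ \citep{bourgain1987}. Third,
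every convex body $V\subset\R^k$ satisfies $\vol_k(V-V)\le4^k\vol_k(V)$
\citep{rogers1957}.

\begin{theorem}[Vector balancing determines the price of laziness]
\label{thm:general}
For every domain $W\subset\R^d$, every norm, and all $d\le S\le T$,
\begin{equation}
 \frac12R(T)+\frac c{\log(2d)}\cdot\frac{\beta T}S
 \ \le\ R(T,S)\ \le\
 6R(T)+C\log^{7/2}(2d)\cdot\frac{\beta T}S.
 \label{eq:general}
\end{equation}
The upper bound also holds for $S<d$.
\end{theorem}

\begin{proof}
Take $K=(W-W)^\circ$. Then $\|\theta\|_K=h(\theta)+h(-\theta)$, and
$\operatorname{vb}(Q,K)=\beta$ by \eqref{eq:beta}.

For $V=V(v_1,\ldots,v_k)$, the set in \eqref{eq:dntt-volume} is $(V-V)^\circ$.
The two volume inequalities and $S\ge d$ give
\[
 \vol_k\bigl((V-V)^\circ\bigr)^{-1/k}\le Ck\,\vol_k(V)^{1/k}\le Cu_S.
\]
Hence $\beta\le C\log(2d)\,u_S$. Averaging \eqref{eq:lower-volume} with
$R(T,S)\ge R(T)$ proves the lower bound.

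If $Q\subset AB_2^d$, then $\|x\|\le|A^\top x|$ for all $x$. The change of
variables $x\mapsto A^\top x$ preserves the game and brings it into the setting
of Theorem~\ref{thm:upper}. The new domain has Gaussian width
$\E h(A\xi)=\frac12\E\|A\xi\|_K$. By \eqref{eq:upper} and \eqref{eq:L},
\[
 R(T,S)\le6R(T)+4\log_2(8\pi d)\,\E\|A\xi\|_K\cdot\frac TS.
\]
Taking the infimum over $A$ and applying \eqref{eq:dntt-gauss} proves the upper
bound.
\end{proof}

The two terms of \eqref{eq:general} measure different properties of the
geometry. The unrestricted regret reflects how large a sum of gradients becomes
under random signs. The price of laziness reflects how large the sum must remain
under the best possible signs. For each fixed geometry, the dependence on $T$ and
$S$ is determined up to a constant factor.

\section{Application to standard geometries}\label{sec:applications}

For common domains, a shattered cube and a suitable Euclidean structure can be
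written down directly. This gives sharper logarithmic factors than
Theorem~\ref{thm:general} and, for $\ell_p$ balls, covers every budget.

\subsection{Unit balls of $\ell_p$}

Let $W$ be the unit ball of $\ell_p^d$, and let $\|\cdot\|=\|\cdot\|_p$. The
standard mirror descent bounds are $R(n)\le Cn^{1-1/p}$ for $p\ge2$ and
$R(n)\le C\sqrt{n\log(2d)}$ for $p\le2$ \citep{srebro2011}.

\begin{proposition}[Rates in $\ell_p$]\label{prop:lp}
Let $1\le S\le T$ and $k=\min\{d,S\}$. For $2\le p\le\infty$,
\[
 R(T,S)\asymp R(T)+k^{1-1/p}\,\frac TS.
\]
For $1\le p<2$,
\[
 c\Bigl(R(T)+\sqrt k\,\frac TS\Bigr)\le R(T,S)
 \le C\Bigl(R(T)+\log^{3/2}(2d)\,\sqrt k\,\frac TS\Bigr).
\]
\end{proposition}

\begin{proof}
For $S<d$, both upper bounds follow from \eqref{eq:blocking}. Let $S\ge d$. If
$p\ge2$, then $\|\cdot\|_p\le|\cdot|$ and $D=2d^{1/2-1/p}$, so
$wL\le6d^{1-1/p}$ by \eqref{eq:L}. If $p<2$, let $q$ be the conjugate exponent and
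use the Euclidean norm $d^{1/p-1/2}|\cdot|$, which dominates $\|\cdot\|_p$. The
corresponding width is
\[
 d^{1/p-1/2}\,\E\|\xi\|_q\le\sqrt d\,\E\|\xi\|_\infty\le\sqrt{2d\log(2d)}.
\]
Theorem~\ref{thm:upper} gives the upper bound in both cases.

For $p\ge2$, coordinate vectors shatter $(k,k^{-1/p})$. For $p<2$, let $n$ be the
largest power of two not exceeding $k$, and let $H$ be an $n\times n$ Hadamard
matrix. The rows of $n^{-1/q}H$, padded with zeros, belong to $Q$. For
$z\in[-n^{-1/2},n^{-1/2}]^n$, the point $x=n^{-1/p}H^\top z$ satisfies
$n^{-1/q}Hx=z$ and $\|x\|_p\le n^{1/p-1/2}|x|=|z|\le1$. Thus $(n,n^{-1/2})$ is
shattered. The lower bounds follow from \eqref{eq:lower-cube} and
\eqref{eq:blocking}.
\end{proof}

At $p=1$, linear losses give the experts problem, for which the coefficient of
$T/S$ is logarithmic in $d$. Convex losses with the same gradient bound make it
polynomial once $S\ge d$. The usual reduction from convex to linear losses
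therefore has no dimension-free counterpart under a switching budget.

\subsection{Sparse and low-rank domains}

Now let the losses be Lipschitz in the Euclidean norm, as in
\citet{agarwal2024}. If $W$ is the unit $\ell_1$ ball, then
$w\le\sqrt{2\log(2d)}$, and Theorem~\ref{thm:upper} gives
\[
 R(T,S)\le C\Bigl(\sqrt T+\log^{3/2}(2d)\,\frac TS\Bigr).
\]
This replaces the coefficient $\sqrt d\log T$ by a power of $\log d$.

If $W$ is the unit nuclear-norm ball of $n\times n$ matrices, then
$w\le2\sqrt n$. The coefficient of $T/S$ falls from $n\log T$ to
$O(\sqrt n\log(2n))$. Every matrix with entries of magnitude at most $n^{-3/2}$
lies in $W$, so $(n^2,n^{-3/2})$ is shattered. By \eqref{eq:lower-cube}, a
coefficient of order $\sqrt n$ is necessary whenever $S\ge n^2$.

\section{Concluding remarks}\label{sec:conclusion}

We have determined the minimax regret of lazy OCO with Lipschitz losses on the
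Euclidean ball, up to absolute constants and for all dimensions, horizons, and
budgets. The factor $\sqrt d$ in the previous upper bound is necessary for
$S\ge d$, and its factor $\log T$ is not. For general domains and norms, the cost
of the budget is an additive term governed by the vector balancing constant.

The general characterization has two limitations. Its two sides differ by a
factor $O(\log^{9/2}(2d))$, and they are matched only for $S\ge d$.
Theorem~\ref{thm:lower} applies to smaller budgets through $u_S$, but we do not
know whether that quantity is always attainable up to logarithms. In addition,
the upper bound is information-theoretic. The learner observes entire loss
functions and solves a convex program over random variables, and we do not claim
a polynomial running time. On the Euclidean ball, our lower bound shows that the
sampling algorithm of \citet{agarwal2024}, combined with blocking when $S<d$, is
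already optimal up to a logarithm. An efficient learner that attains the
Gaussian-width bound on general domains remains to be found.

\end{document}
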